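\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Which Inside Information Preserves Uniqueness\\ for the Forward State Equation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
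We ask for which enlargements $\HH$ of the filtration of a scalar Brownian motion $B$ an insider's forward \textit{stochastic differential equation} (SDE) has at most one $\HH$-adapted solution. For an arbitrary enlargement, we prove that this holds for all controlled systems that are uniformly Lipschitz in the state if and only if there is no stopping time immediately after which $B$ fails to be a semimartingale. For scalar equations with a bi-Lipschitz, time-continuous diffusion coefficient and coefficients bounded at the origin, the solutions are dense among continuous adapted processes with the given initial value if and only if $B$ is nowhere a semimartingale. We then consider an insider who knows $B$ on a deterministic closed set of dates. The scalar \textit{linear-quadratic} (LQ) state equation, with deterministic continuous coefficients and nonvanishing multiplicative noise, has the uniqueness property if and only if this set is a countable union of closed null sets whose gap lengths have summable square roots. The threshold is packing dimension $1/2$. We also show that the existence of a Donsker delta function does not ensure uniqueness, even for $d^-X=X\,d^-B$.

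\vspace{2mm}
\noindent{\bf Keywords:}\quad Inside information, forward integral, uniqueness, enlargement of filtration, Bichteler--Dellacherie theorem, packing dimension

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 60H10, 60H05, 60G48, 93E20

\section{Introduction}

An insider acts on a filtration $\HH$ that is larger than the filtration $\mathbb F$ of the driving Brownian motion $B$. Pikovsky and Karatzas \cite{PK} treat such problems when $B$ remains a semimartingale in $\HH$. To avoid this assumption, Biagini and \O ksendal \cite{BO} write the state equation with the forward integral of Russo and Vallois \cite{RV93}. Draouil and \O ksendal \cite{DO} develop a control theory for the case where $\HH$ is generated by $\mathbb F$ and a random variable $Y$ with a Donsker delta function. For the performance to be a function of the control, the control must determine the state.

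The known uniqueness theorems without the semimartingale assumption restrict the class of solutions. Russo and Vallois \cite{RV00} and Coviello and Russo \cite{CR} work with solutions that obey suitable chain rules; see \cite{CDR} for the difficulties caused by the lack of such rules. For anticipating Stratonovich equations, Ruzayqat and Awadelkarim \cite{RA} identify the solutions that are controlled by $B$ in the sense of rough paths, and leave open whether there are others. Ye and Shi \cite{YS} take up the uniqueness problem for the insider's state equation. They apply a flow transformation to scalar equations with smooth coefficients and controls that have a bounded time derivative. Their argument also uses chain rules, and the information $Y$ plays no role in it.

This suggests a different question. Suppose that we allow every admissible control and require of a solution only that the insider can observe it. \emph{For which information is the state unique?} The corresponding question about existence has a classical answer: if all bounded c\`adl\`ag adapted processes are forward integrable, then $B$ is a semimartingale \cite[Proposition 1.2]{RV93}, \cite[Remark 10]{RV07}. We know of no earlier necessary condition on the filtration for uniqueness. We prove three characterizations.

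\begin{enumerate}
\item Uniqueness holds for all Lipschitz systems and all controls if and only if $\HH$ has no \emph{singular time}, that is, no stopping time immediately after which $B$ fails to be a semimartingale (Theorem \ref{main}). The filtration is arbitrary. The condition is strictly weaker than the semimartingale property.
\item For a scalar equation satisfying the nondegeneracy assumption (A2) below, the solutions are dense if and only if $B$ is nowhere a semimartingale (Theorem \ref{dense}).
\item When the insider knows $B$ on a deterministic closed set $\Theta$, we find the exact condition on $\Theta$ for uniqueness in the LQ system of \cite{YS} with nonvanishing multiplicative noise (Theorem \ref{dates}). It holds if $\dim_P\Theta<1/2$ and fails if $\dim_P\Theta>1/2$.
\end{enumerate}

For example, knowing $B_{1-1/n}$ for all $n$ never destroys uniqueness. Knowing $B_{1/n}$ for all $n$ destroys it for some bounded control in $d^-X=uX\,d^-B$, but not for the LQ system. Knowing $B$ on the middle-third Cantor set destroys it even for $d^-X=X\,d^-B$. The uniqueness assertion of \cite{YS} is true when $Y$ is a Wiener integral, and then needs no regularity of the control (Corollary \ref{gauss}). For general $Y$ with a Donsker delta function, it requires a restriction on the solutions (Section \ref{examples}).

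Several ingredients are borrowed. Trading on the sign of a conditional increment, combined with weak compactness, comes from the proofs of the Bichteler--Dellacherie theorem in \cite{BSV,BS}. Removing an error by successive small oscillating corrections is the scheme of convex integration \cite{Nash,DS}. The category argument of Section \ref{lq} follows the theory of generalized bounded variation \cite{Saks}. The main new difficulty is that an infinite sum of strategies must remain forward integrable, which requires estimates at all regularization scales in a filtration with no given structure. Lemma \ref{block} provides them.

Section 2 fixes the setting. Sections 3, 4 and 5 prove the three characterizations, Section 6 gives examples, and Section 7 states what remains open. The iteration scheme is proved in the Appendix.

\section{Preliminaries and problem statement}

Let $B$ be a real Brownian motion with augmented filtration $\mathbb F=\{\mathcal F_t\}$, and fix $T\in(0,\infty)$. Let $\HH=\{\mathcal H_t\}_{0\le t\le T}$ satisfy the usual conditions, with $\mathcal F_t\subset\mathcal H_t$. Adaptedness, stopping times and semimartingales refer to $\HH$ unless we say otherwise. Stopping times take values in $[0,T]$, and $Z^\tau_t=Z_{t\wedge\tau}$. We write
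\[
Z^*_t=\sup_{s\le t}|Z_s|,\qquad Z^*=Z^*_T,\qquad \|Z\|_p=\|Z^*\|_{L^p}.
\]
The Banach space of continuous adapted processes with $\|Z\|_p<\infty$ is denoted by $\cS^p$.

\subsection{Preliminaries}

For a progressive process $K$ with integrable paths, extended by zero to negative times, and for $\eps>0$, put
\[
I_\eps(K)_t=\int_0^tK_s\,\frac{B_{(s+\eps)\wedge t}-B_s}{\eps}\,ds,\qquad
M_\eps K_t=\frac1\eps\int_{t-\eps}^tK_s\,ds .
\]

\begin{mydef}
$K$ is forward integrable if $I_\eps(K)$ converges uniformly in probability as $\eps\downarrow0$. The limit is written $I(K)=I_0(K)=\int_0^\cdot K\,d^-B$. We denote by $\cD$ the space of $K\in\cS^4$ for which $I_\eps(K)$ converges in $\cS^2$.
\end{mydef}

\begin{mydef}
For stopping times $\rho\le\tau$, we say that $B$ is a semimartingale on $[\rho,\tau]$ if $B^\tau-B^\rho$ is a semimartingale. A stopping time $\rho$ with $\PP(\rho<T)>0$ is \emph{singular} if this happens only when $\tau=\rho$ a.s. We say that $B$ is \emph{nowhere a semimartingale} if every stopping time $\rho$ with $\PP(\rho<T)>0$ is singular.
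\end{mydef}

\begin{mylem}\label{basic}
(i) If $K$ has paths of finite variation, then it is forward integrable, $I(K)_t=\int_{[0,t]}(B_t-B_r)\,dK_r$, and
\[
I_\eps(K)^*\le 2B^*\int_{[0,T]}|dK|,\qquad \eps\ge0 .
\]
The convergence holds in $\cS^2$ if the variation is bounded by a constant.

(ii) For $\eps,h>0$, we have $I_\eps(K)=I(M_\eps K)$, $I_\eps(M_hK)=I_h(M_\eps K)$, and $\|I_\eps(K)\|_2\le 2T\eps^{-1}\|B\|_4\|K\|_4$.

(iii) If $K$ is forward integrable and has bounded paths, then $K\one_{(\rho,\tau]}$ is forward integrable, with integral $I(K)^\tau-I(K)^\rho$.

(iv) If $B$ is a semimartingale on $[\rho,\tau]$ and $K=0$ on $[0,\rho]$, then $I_\eps(K)^\tau$ is the It\^o integral $\int M_\eps K\,d(B^\tau-B^\rho)$.

(v) If $K$ is $\mathbb F$-progressive and $\E\int_0^TK^2dt<\infty$, then $\|I_\eps(K)\|_2^2\le4\E\int_0^TK^2dt$ for all $\eps\ge0$, and $I_\eps(K)$ converges in $\cS^2$ to the It\^o integral of $K$.

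(vi) If $W_n\in\cD$ and $\sum_n\big(\|W_n\|_4+\sup_\eps\|I_\eps(W_n)\|_2\big)<\infty$, then $\sum W_n\in\cD$ and $I(\sum W_n)=\sum I(W_n)$.
\end{mylem}

\begin{proof}
In (i), Fubini's theorem gives
\[
I_\eps(K)_t=\int_{[0,t]}\frac1\eps\int_0^\eps\big(B_t-B_{(r+q)\wedge t}\big)\,dq\,dK_r ,
\]
and the assertions follow. Applying (i) to $M_\eps K$ gives the first identity in (ii). The second holds because the convolutions $M_\eps$ and $M_h$ commute, and the bound is H\"older's inequality. For (iii), note that
\[
|I_\eps(K\one_{[0,\tau]})-I_\eps(K)^\tau|\le K^*\sup_{|t-s|\le\eps}|B_t-B_s| .
\]
Part (iv) follows from (ii) by integration by parts. The same formula in $\mathbb F$ gives (v), by Doob's inequality, since the $M_\eps$ are contractions of $L^2(0,T)$ that converge strongly to the identity. In (vi), part (ii) gives $I_\eps(\sum W_n)=\sum I_\eps(W_n)$, and this series converges uniformly in $\eps$.
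\end{proof}

We use two standard theorems \cite{Protter}. By the Bichteler--Dellacherie theorem, a continuous adapted process is a semimartingale if and only if the integrals against it of simple predictable processes bounded by $1$ are bounded in probability. By Stricker's theorem, a semimartingale remains one in any smaller filtration to which it is adapted.

\subsection{Problem statement}

Once the control and the inside information have been inserted in the coefficients, the state equation reads
\begin{equation}\label{state}
d^-X_t=b(t,X_t)\,dt+\sigma(t,X_t)\,d^-B_t,\qquad X_0=x_0\in\mathbb R^d .
\end{equation}
We impose the following condition.

\medskip
\textbf{(A1)} The maps $b,\sigma:\Omega\times[0,T]\times\mathbb R^d\to\mathbb R^d$ are progressive, and Lipschitz in $x$ with a deterministic constant $L>0$.
\medskip

A \emph{solution} is a continuous $\HH$-adapted process $X$ such that $b(\cdot,X)$ and $\sigma(\cdot,X)$ have integrable paths, $\sigma(\cdot,X)$ is forward integrable, and the integrated form of \eqref{state} holds. \emph{Uniqueness} means that any two solutions are indistinguishable. It does not include existence.

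Assumption (H1) of \cite{YS} implies (A1) for every admissible control. One system allowed there, with control set $[-1,1]$, is
\begin{equation}\label{bilinear}
d^-X_t=u_tX_t\,d^-B_t,\qquad X_0=0 .
\end{equation}
It describes the wealth of an investor who has no initial capital and holds the proportion $u$ of it in a risky asset.

\medskip
\noindent\textbf{Problem (U)}\quad{\it Find all filtrations $\HH$ for which uniqueness holds for every equation \eqref{state} satisfying (A1).}

\section{A necessary and sufficient condition for uniqueness}

\begin{mythm}\label{main}
The following statements are equivalent.

(a) Uniqueness holds for every equation \eqref{state} satisfying (A1), in every dimension $d$.

(b) For every left-continuous adapted $u$ with $|u|\le1$, the only solution of \eqref{bilinear} is $X=0$.

(c) $\HH$ has no singular time.

Moreover, if $\rho$ is singular, then for some $u$ as in (b), equation \eqref{bilinear} has a nonnegative solution $X\in\cS^2$ with $X_T>0$ a.s.\ on $\{\rho<T\}$.
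\end{mythm}

The sufficiency of (c) is a localization of the usual contraction argument.

\begin{mylem}\label{local}
Let (A1) hold, and let $B$ be a semimartingale on $[\rho,\tau]$. Two solutions that agree on $[0,\rho]$ agree on $[0,\tau]$.
\end{mylem}

\begin{proof}
Let $\Delta=X-X'$ be their difference. Replace $\rho$ by the later time $\inf\{t:\Delta_t\ne0\}\wedge\tau$. We must show that now $\rho=\tau$. Write $B^\tau-B^\rho=N+V$, where $N$ is a continuous local martingale, $V$ is continuous and of finite variation, and both vanish on $[0,\rho]$. Put $\kappa=1/(8L)$ and
\[
\theta=\inf\Big\{t\ge\rho:\ (t-\rho)+\langle N\rangle_t^{1/2}+\int_0^t|dV|+|\Delta_t|\ge\kappa\Big\}\wedge\tau .
\]
The process $K=\sigma(\cdot,X)-\sigma(\cdot,X')$ vanishes on $[0,\rho]$, and $|M_\eps K|\le L\Delta^*_\theta$ on $[0,\theta]$. By Lemma \ref{basic}(iv) and Doob's inequality, $\|I_\eps(K)^\theta\|_2\le3L\kappa\|\Delta^\theta\|_2$. Applying Fatou's lemma and adding the drift, we obtain
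\[
\|\Delta^\theta\|_2\le4L\kappa\|\Delta^\theta\|_2=\tfrac12\|\Delta^\theta\|_2<\infty .
\]
Hence $\Delta=0$ on $[0,\theta]$, so $\theta\le\rho$. But $\theta>\rho$ on $\{\rho<\tau\}$, by continuity.
\end{proof}

For necessity we use the insider's forecast of the drift over a horizon $h>0$. Let $\alpha^h$ be the optional projection of $(B_{(t+h)\wedge T}-B_t)/h$, so that
\[
\alpha^h_t=\frac1h\,\E\big[B_{(t+h)\wedge T}-B_t\,\big|\,\mathcal H_t\big].
\]
This process exists in every filtration and has integrable paths.

\begin{mylem}\label{doob}
If $k$ is progressive and $|k|\le\delta$, then $\big\|I_h(k)-\int_0^\cdot k_s\alpha^h_s\,ds\big\|_2\le6\sqrt T\,\delta$.
\end{mylem}

\begin{proof}
Take $\delta=1$ and put $\zeta_s=B_{(s+h)\wedge T}-B_s-h\alpha^h_s$. At time $t$, the process to be estimated differs by at most $2B^*$ from
\[
\frac1h\int_0^tk_s\zeta_s\,ds=\frac1h\int_0^h\sum_{j\ge0:\ r+jh\le t}k_{r+jh}\,\zeta_{r+jh}\,dr .
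\]
For fixed $r$, the summands are martingale differences. Their second moments add up to at most $T$, because $\E\zeta_s^2\le(s+h)\wedge T-s$. By Doob's and Minkowski's inequalities, the displayed process has norm at most $2\sqrt T$. Finally, $\|B\|_2\le2\sqrt T$.
\end{proof}

\begin{mylem}\label{blow}
Let $\rho$ be singular, and let $\rho'=(\rho+\ell)\wedge T$ with $\ell>0$. Then $\int_\rho^{\rho'}|\alpha^h_s|\,ds\to\infty$ in probability on $\{\rho<T\}$, as $h\downarrow0$.
\end{mylem}

\begin{proof}
Otherwise there are $h_n\downarrow0$, $R<\infty$ and $p>0$ such that the events
\[
\Gamma_n=\Big\{\rho<T,\ \int_\rho^{\rho'}|\alpha^{h_n}_s|\,ds\le R\Big\}
\]
have probability at least $p$. Along a subsequence, $\one_{\Gamma_n}$ converges weakly in $L^2$ to some $g\ge0$, with $\E g\ge p$ and $g=0$ on $\{\rho=T\}$.

Let $K$ be simple predictable, with $|K|\le1$ and $K=0$ on $[0,\rho]$. Lemma \ref{doob} gives $\E[\one_{\Gamma_n}I_{h_n}(K)^*_{\rho'}]\le R':=R+6\sqrt T$. Since $I_{h_n}(K)\to I(K)$ in $\cS^2$, it follows that
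\begin{equation}\label{weighted}
\E\big[g\,I(K)^*_{\rho'}\big]\le R' .
\end{equation}

Let $g_t$ be the c\`adl\`ag version of $\E[g|\mathcal H_t]$, and put $\tau=\inf\{t\ge\rho:g_t\le p/2\}\wedge\rho'$. The event $\{g_\rho>p/2\}$ has positive probability and is contained in $\{\rho<T\}$. On it, $\tau>\rho$. For $\lambda>0$, let $\theta=\inf\{t:|I(K)_t|\ge\lambda\}\wedge T$. On $\{\theta<\tau\}$ we have $\theta>\rho$, and hence $g_\theta>p/2$. By the continuity of $I(K)$, optional stopping and \eqref{weighted},
\[
\PP\big(|I(K)_\tau|>\lambda\big)\le\PP(\theta<\tau)\le\frac2p\,\E\big[g\one_{\{\theta<\tau\}}\big]\le\frac{2R'}{p\lambda}.
\]
Neither $\tau$ nor this bound depends on $K$. By the Bichteler--Dellacherie theorem, $B^\tau-B^\rho$ is a semimartingale, which contradicts the singularity of $\rho$.
\end{proof}

The next lemma turns the forecast into a gain, using a small position. Its second estimate says that no regularization of the strategy produces much more than the intended gain $\gamma$. Put $c=14\sqrt T$.

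\begin{mylem}\label{block}
Let $\rho\le\rho'$ be stopping times, let $\gamma,\delta,h>0$, and set
\[
G_t=\gamma\wedge\Big(\delta\int_0^t\one_{(\rho,\rho']}(s)\,|\alpha^h_s|\,ds\Big).
\]
There is an adapted process $K$ with $(2\delta/h)$-Lipschitz paths, vanishing outside $(\rho,\rho'+h)$, such that $|K|\le\delta$ and
\begin{equation}\label{blockest}
\|I(K)-G\|_2\le c\delta,\qquad \sup_{\eps\ge0}\|I_\eps(K)\|_2\le\gamma+c\delta .
\end{equation}
\end{mylem}

\begin{proof}
Define
\[
\tau=\inf\{t:G_t=\gamma\}\wedge\rho',\qquad k=\delta\sgn(\alpha^h)\one_{(\rho,\tau]},\qquad K=M_hk .
\]
Then $I(K)=I_h(k)$ and $\int_0^\cdot k\alpha^hds=G$. Lemma \ref{doob} gives the first estimate, and also the second for $\eps=0$. For $\eps>0$, Lemma \ref{basic}(ii) gives
\[
I_\eps(K)=I_h(M_\eps k)=I_h(k')+I_h(k''),\qquad k'=(M_\eps k)\one_{(\rho,\tau]},\quad k''=(M_\eps k)\one_{(\tau,T]} .
\]
We have $|k'|\le\delta$ and $\int_0^T|k'\alpha^h|ds\le\gamma$, so $\|I_h(k')\|_2\le\gamma+6\sqrt T\delta$ by Lemma \ref{doob}. The process $k''$ jumps by at most $\delta$ at $\tau$. After $\tau$ its derivative is $-k_{t-\eps}/\eps$, which vanishes for $t>\tau+\eps$. Its variation is therefore at most $2\delta$, and Lemma \ref{basic}(i) gives $\|I_h(k'')\|_2\le8\sqrt T\delta$.
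\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (a) implies (b). If $X$ and $X'$ are distinct solutions, then $\inf\{t:X_t\ne X'_t\}\wedge T$ is singular by Lemma \ref{local}. Thus (c) implies (a). It remains to prove the last assertion, which shows that (b) implies (c).

Let $\rho$ be singular. Write $\Gamma=\{\rho<T\}$, $\rho[\ell]=(\rho+\ell)\wedge T$, $\gamma_n=2^{-n}$ and $\delta_n=8^{-n}$. We construct trading periods that accumulate at $\rho$ from the right. Set $\ell_1=T$. Given $\ell_n$, use Lemma \ref{blow} to choose $h_n<\ell_n/2$ such that
\[
\PP\Big(\Gamma\cap\Big\{\delta_n\int_\rho^{\rho[\ell_n/2]}|\alpha^{h_n}_s|\,ds\le2\gamma_n\Big\}\Big)\le2^{-n}.
\]
Then choose $0<\ell_{n+1}<\ell_n/2$ such that
\[
\PP\Big(\delta_n\int_\rho^{\rho[\ell_{n+1}]}|\alpha^{h_n}_s|\,ds>\gamma_n\Big)\le2^{-n}.
\]
Apply Lemma \ref{block} to the times $\rho[\ell_{n+1}]\le\rho[\ell_n/2]$, with parameters $\gamma_n,\delta_n,h_n$. We obtain $G^n\ge0$ and $K^n$, where $K^n$ vanishes outside $(\rho+\ell_{n+1},\rho+\ell_n)$. By \eqref{blockest} and Lemma \ref{basic}(vi),
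\[
K:=\sum_nK^n\in\cD,\qquad Z:=I(K)=\sum_nI(K^n)\in\cS^2 .
\]

By Markov's inequality and the Borel--Cantelli lemma, a.s.\ on $\Gamma$ and for all large $n$,
\[
G^n_{\rho[\ell_n/2]}=\gamma_n,\qquad \big(I(K^n)-G^n\big)^*\le\gamma_n/8 .
\]
For large $n$ and $t\in[\rho+\ell_{n+1},\rho+\ell_n]$, the periods $m>n$ have ended and the periods $m<n$ have not begun. Therefore
\[
Z_t\ge\frac78\sum_{m>n}\gamma_m-\frac{\gamma_n}8=\frac34\gamma_n>\delta_n\ge K^*_t .
\]
It follows that the stopping time $\theta=\inf\{t>\rho:Z_t\le K_t^*\}\wedge T$ exceeds $\rho$ on $\Gamma$. Also $K^*_t>0$ for $t>\rho$, since otherwise $Z$ would vanish on $[0,t]$. Thus $Z_t\ge K^*_t>0$ on $(\rho,\theta]$. Set
\[
u=\frac KZ\,\one_{(\rho,\theta]},\qquad X=Z^\theta .
\]
Then $u$ is adapted and left-continuous, $|u|\le1$, and $uX=K\one_{(\rho,\theta]}$. Lemma \ref{basic}(iii) gives $I(uX)=X$. Finally, $X\ge0$ and $X_T=Z_\theta>0$ on $\Gamma$.
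\end{proof}

\begin{Remark}\label{cover}
Suppose that $[0,T)$ is covered by countably many deterministic intervals $[a,b)$ such that $B$ is a semimartingale on $[a,b]$. Then there is no singular time. Indeed, if $\PP(\rho<T)>0$, then one of the events $\{a\le\rho<b\}$ has positive probability. Take $\tau=b$ on this event and $\tau=\rho$ elsewhere.
\end{Remark}

\begin{Corollary}\label{gauss}
Let $Y=\int_0^{T_0}\varphi\,dB$ with any deterministic $\varphi\in L^2(0,T_0)$, and let $\HH$ be the usual augmentation of $\mathcal F_t\vee\sigma(Y)$. Then uniqueness holds for \eqref{state} under (A1).
\end{Corollary}

\begin{proof}
Let $t_*=\inf\{t:\int_t^{T_0}\varphi^2ds=0\}$. For $t<t_*$, the conditional law of $Y$ given $\mathcal F_t$ has a Lebesgue density, so $B$ is a semimartingale on $[0,t\wedge T]$ by Jacod's theorem \cite{Jacod}. For $t\ge t_*$ we have $\mathcal H_t=\mathcal F_t$. Now apply Remark \ref{cover}.
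\end{proof}

\section{Density of the set of solutions}

We now determine when a fixed equation places no constraint at all on the approximate shape of its solutions. We need the following assumption.

\medskip
\textbf{(A2)} $d=1$, the processes $b(\cdot,0)$ and $\sigma(\cdot,0)$ are bounded, $\sigma$ is continuous in $t$, and $|\sigma(t,x)-\sigma(t,x')|\ge|x-x'|/L$.

\begin{mythm}\label{dense}
Let (A1) and (A2) hold. The solutions of \eqref{state} in $\cS^4$ are dense in $\{X\in\cS^4:X_0=x_0\}$ if and only if $B$ is nowhere a semimartingale.
\end{mythm}

The construction uses gains that can be produced by arbitrarily small positions.

\begin{mydef}
Let $\cV$ be a linear subspace of $\cD$. A process $G\in\cS^2$ is \emph{free} for $\cV$ if there are $W_n\in\cV$ with
\[
\|W_n\|_4\to0,\qquad\|I(W_n)-G\|_2\to0,\qquad\sup_n\sup_{\eps>0}\|I_\eps(W_n)\|_2<\infty .
\]
The free processes form a linear space. Its closure in $\cS^2$ is denoted by $\cR(\cV)$.
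\end{mydef}

The following proposition is proved in the Appendix.

\begin{mypro}\label{iteration}
Let $\Psi:\cS^4\to\cS^2$ be continuous and let $K^0\in\cD$. Suppose that $\Psi(K)-I(K)\in\cR(\cV)$ for every $K\in K^0+\cV$. Then for each $\eta>0$ there is $K\in\cD$, in the $\cS^4$-closure of $K^0+\cV$, such that $I(K)=\Psi(K)$ and $\|K-K^0\|_4\le\eta$.
\end{mypro}

\begin{proof}[Proof of Theorem \ref{dense}]
Suppose that $B$ is nowhere a semimartingale. Let $\cV$ consist of the adapted processes that start at $0$ and have a deterministic Lipschitz constant. It contains the processes $\xi(t-a)^+$, where $0\le a<T$ and $\xi$ is $\mathcal H_a$-measurable with $|\xi|\le1$. Their span is dense in $\{G\in\cS^p:G_0=0\}$ for $p=2,4$. To see this, truncate $G$, take a fine uniform grid $(t_j)$, and interpolate linearly with the value $G_{t_{j-1}}$ at time $t_j$.

We claim that $\xi(t-a)^+$ is free. Divide $[a,T]$ into $n$ intervals of length $\gamma=(T-a)/n$. Apply Lemma \ref{block} on each of them, with $\delta=n^{-2}$, to obtain $G^j$ and $K^j$. By Lemma \ref{blow} we can choose $h$ so that, with probability at least $1-1/n$, every $G^j$ reaches $\gamma$. On this event, $|\sum_jG^j_t-(t-a)^+|\le\gamma$ for all $t$. Also $0\le\sum_jG^j\le T$ always. By \eqref{blockest}, the process $W_n=\xi\sum_jK^j\in\cV$ satisfies
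\[
|W_n|\le\frac1n,\qquad I(W_n)\to\xi(\cdot-a)^+\ \text{ in }\cS^2,\qquad\sup_\eps\|I_\eps(W_n)\|_2\le T+\frac cn .
\]
This proves the claim. Hence $\cR(\cV)=\{G\in\cS^2:G_0=0\}$.

Let $\psi(t,\cdot)$ be the inverse of $\sigma(t,\cdot)$. By (A1) and (A2), the map $K\mapsto\psi(\cdot,K)$ is a bi-Lipschitz bijection of $\cS^4$. Put
\[
\Psi(K)_t=\psi(t,K_t)-x_0-\int_0^tb\big(s,\psi(s,K_s)\big)\,ds .
\]
If $I(K)=\Psi(K)$, then $X=\psi(\cdot,K)$ solves \eqref{state}. Proposition \ref{iteration} applies to every $K^0\in\sigma(0,x_0)+\cV$, and these processes are dense among the elements of $\cS^4$ that start at $\sigma(0,x_0)$. This proves density.

Conversely, suppose that the solutions are dense and that $B$ is a semimartingale on $[\rho,\tau]$. By Lemma \ref{basic}(iii),(iv) and dominated convergence, every solution satisfies the corresponding It\^o equation on $[\rho,\tau]$. This property passes to limits in $\cS^4$, so it holds for both $X_t=x_0$ and $X_t=x_0+t$. Taking quadratic variations, we get $\sigma(t,x_0)=\sigma(t,x_0+t)=0$ for a.e.\ $t\in(\rho,\tau)$. By (A2), $\rho=\tau$ a.s.
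\end{proof}

\section{LQ case with information on a set of dates}\label{lq}

The LQ problem of \cite{YS} has the scalar state equation
\begin{equation}\label{lqstate}
d^-X_t=\big[A(t)X_t+A_1(t)u_t\big]dt+\big[C(t)X_t+C_1(t)u_t\big]d^-B_t,\qquad X_0=x_0,
\end{equation}
where $u$ is progressive with integrable paths. We assume the following.

\medskip
\textbf{(A3)} $A,A_1,C,C_1$ are deterministic and continuous, and $C$ has no zero. The filtration $\HH$ is the usual augmentation of $\mathcal F_t\vee\sigma(B_s:s\in\Theta)$, where $\Theta\subset[0,T]$ is a deterministic closed set.
\medskip

The added $\sigma$-field is countably generated, so it equals $\sigma(Y)$ for a bounded real random variable $Y$. The difference of two solutions of \eqref{lqstate} solves
\begin{equation}\label{hom}
d^-X_t=A(t)X_t\,dt+C(t)X_t\,d^-B_t,\qquad X_0=0 .
\end{equation}
Since the control has disappeared from \eqref{hom}, a singular time need not destroy uniqueness.

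For $E\subset[0,T]$, define
\[
v(E)=\sup\Big\{\sum_{j=1}^m\sqrt{t_j-t_{j-1}}:\ t_0<\dots<t_m\ \text{in }E\Big\},
\]
with $v(E)=0$ if $E$ has at most one point. Call $E$ \emph{$\sigma$-finite} if it is a countable union of sets on which $v$ is finite.

\begin{mylem}\label{geometry}
(i) $v(\overline E)=v(E)$. A closed set $E$ has $v(E)<\infty$ if and only if it is Lebesgue null and $\sum_J\sqrt{|J|}<\infty$, where $J$ runs over its bounded complementary intervals (its gaps).

(ii) $E$ is $\sigma$-finite if its packing dimension satisfies $\dim_PE<1/2$, and is not if $\dim_PE>1/2$.
\end{mylem}

\begin{proof}
Let $N(r)$ be the largest number of $r$-separated points of $E$. Grouping increments by their size, we get
\[
(N(r)-1)\sqrt r\le v(E)\le\sum_{k\in\mathbb Z:\ 2^{-k}\le T}N(2^{-k})\,2^{(1-k)/2}.
\]
Thus $v(E)<\infty$ implies that the upper box dimension satisfies $\overline\dim_BE\le1/2$, so that $E$ is null. Also $\overline\dim_BE<1/2$ implies $v(E)<\infty$. The rest of (i) follows from the continuity and subadditivity of the square root. Part (ii) follows because $\dim_PE$ is the infimum of $\sup_n\overline\dim_BE_n$ over countable covers $(E_n)$ of $E$ \cite[Chapter 3]{Falconer}.
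\end{proof}

We first translate the condition of Theorem \ref{main}. Part (i) below belongs to the classical theory of Gaussian enlargement (compare \cite{CJ}), and we prove it for completeness.

\begin{mypro}\label{semi}
Let (A3) hold.

(i) $B$ is a semimartingale on $[a,b]$ if and only if $v(\Theta\cap[a,b])<\infty$.

(ii) There is no singular time if and only if for every $a\in[0,T)$ there is $b\in(a,T]$ with $v(\Theta\cap[a,b])<\infty$.
\end{mypro}

\begin{proof}
Let $v(\Theta\cap[a,b])<\infty$. By Stricker's theorem we may add $a$ and $b$ to $\Theta$. For a gap $J=(s,t)$ of $\Theta\cap[a,b]$, the Brownian bridge decomposition shows that
\[
B^t-B^s-\int_0^\cdot\one_J(r)\frac{B_t-B_r}{t-r}\,dr
\]
is a martingale with terminal variance $|J|$. The drift has expected variation at most $2\sqrt{|J|}$. By Lemma \ref{geometry}(i), the martingales and the drifts can both be summed over $J$, and together they give $B^b-B^a$.

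Now let $v(\Theta\cap[a,b])=\infty$. Choose finite increasing sequences in $\Theta\cap[a,b]$ with $v_n=\sum_j\sqrt{t_j-t_{j-1}}\to\infty$, and write $\Delta_jB=B_{t_j}-B_{t_{j-1}}$. The simple predictable processes $v_n^{-1}\sum_j\sgn(\Delta_jB)\one_{(t_{j-1},t_j]}$ tend to $0$ uniformly. Their integrals $v_n^{-1}\sum_j|\Delta_jB|$ have mean $\sqrt{2/\pi}$ and variance at most $T/v_n^2$. Hence $B$ can be a semimartingale on $[a,\tau]$ only if $\tau<b$ a.s.

This proves (i), and shows that $a$ is singular if $v(\Theta\cap[a,b])=\infty$ for all $b>a$. The other half of (ii) follows from Remark \ref{cover}, since every cover of $[0,T)$ by intervals $[a,b)$ has a countable subcover.
\end{proof}

Let
\[
\cE_t=\exp\Big(\int_0^tC\,dB+\int_0^t\big(A-\tfrac12C^2\big)ds\Big),\qquad H=C\cE .
\]
Then $d\cE=A\cE\,dt+H\,dB$ in $\mathbb F$, and $x_0\cE$ solves \eqref{lqstate} with $u=0$.

\begin{mythm}\label{dates}
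Let (A3) hold.

(i) If $\Theta$ is $\sigma$-finite, in particular if $\dim_P\Theta<1/2$, then \eqref{lqstate} has at most one solution for each $x_0$ and $u$.

(ii) If $\Theta$ is not $\sigma$-finite, in particular if $\dim_P\Theta>1/2$, then the solutions of \eqref{hom} in $\cS^4$ that vanish on $[0,\min\Theta]$ form an infinite-dimensional space. Hence \eqref{lqstate} has infinitely many solutions whenever it has one.
\end{mythm}

\begin{proof}
(i) Let $X$ solve \eqref{hom}, and put $V=X/\cE$. Let $U$ be the union of the deterministic open subintervals of $(0,T)$ on which $V$ is a.s.\ constant in time. Almost surely, $V$ is constant on each component of $U$. It suffices to show that $F=(0,T)\setminus U$ is empty.

Suppose that $[a,b]$ is disjoint from $\Theta$. By Lemma \ref{basic}(iii),(v), the process $(X-V_a\cE)\one_{[a,T]}$ solves \eqref{hom}. It vanishes on $[0,b]$ by Proposition \ref{semi}(i) and Lemma \ref{local}. Thus $F\subset\Theta$.

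If $F\neq\emptyset$, then Baire's theorem and $v(\overline E)=v(E)$ give an interval $[a,b]\subset(0,T)$ with $F\cap(a,b)\ne\emptyset$ and $v(F\cap[a,b])<\infty$. The components $J$ of $(a,b)\setminus F$ then have full measure in $(a,b)$, and $\sum_J\sqrt{|J|}<\infty$. Let $V_J$ be the value of $V$ on $J$, and set
\[
E^J=\int_0^\cdot\one_J\,d\cE,\qquad e_J=(E^J)^* .
\]
By Lemma \ref{basic}(v), $\|I_\eps(H\one_J)\|_2\le2\|H\|_2\sqrt{|J|}$ for all $\eps\ge0$. Therefore $\sum_Je_J<\infty$ a.s., and by dominated convergence
\[
\sum_J\big(I_\eps(H\one_J)-I(H\one_J)\big)^*\to0\quad\text{in }L^2 .
\]
Since $|V_J|\le V^*<\infty$, we may let $\eps\downarrow0$ in the identity $I_\eps(CX\one_{(a,b]})=\sum_JV_JI_\eps(H\one_J)$. For $t\in[a,b]$ we obtain
\[
X_t-X_a=\sum_JV_JE^J_t,\qquad \cE_t-\cE_a=\sum_JE^J_t .
\]
Consequently, for $a\le s<t\le b$,
\[
(V_t-V_s)\cE_t=\sum_J(V_J-V_s)(E^J_t-E^J_s).
\]
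A term can be nonzero only if the left endpoint of $J$ lies in $(s,t)$. It is then bounded by $e_J$ times the oscillation of $V$ on $[s,t]$. Summing over a partition of $[a,t]$ with mesh $r$, we get
\[
|V_t-V_a|\le\frac{\sum_Je_J}{\min_{[0,T]}\cE}\ \sup_{|s-s'|\le r}|V_s-V_{s'}| .
\]
Letting $r\downarrow0$ shows that $V$ is constant on $[a,b]$. This contradicts $F\cap(a,b)\ne\emptyset$.

\medskip
(ii) Now let $F$ be the set of $t\in\Theta$ such that $\Theta\cap O$ fails to be $\sigma$-finite for every open $O\ni t$. It is closed, and $\Theta\setminus F$ is $\sigma$-finite by the Lindel\"of property. Hence $F\ne\emptyset$, and $F\cap O$ is not $\sigma$-finite for any open $O$ that meets $F$. For such $O$ we have $v(F\cap O)=\infty$. Moreover $F\cap O$ is an uncountable Borel set, so it carries an atomless probability measure.

Let $\mathcal M$ be the set of distribution functions of finite atomless measures on $F$. Let $\cV$ be the span of the processes $\xi gH$, where $g\in\mathcal M$ and $\xi$ is bounded and $\mathcal H_0$-measurable. Then $\cV\subset\cD$ by Lemma \ref{basic}(v). Put
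\[
\Psi(K)=\frac KC-\int_0^\cdot\frac{AK}{C}\,ds ,
\]
so that $X=K/C$ solves \eqref{hom} when $I(K)=\Psi(K)$. Integration by parts in $\mathbb F$ gives
\[
\Psi(\xi gH)-I(\xi gH)=\xi\Big(g\cE-\int_0^\cdot g\,d\cE\Big)=\xi\int_0^\cdot\cE\,dg .
\]
Multiplication by $\xi$ preserves freeness, and $\cE\,dg=\pm H\,d\mu$ with $\mu=dg/|C|$. To apply Proposition \ref{iteration}, it is therefore enough to show that $\int_0^\cdot H\,d\mu$ is free for every finite atomless measure $\mu$ on $F$.

Divide $[0,T]$ into $n$ equal cells, and let $O=(o,o+T/n)$ run over the open cells with $\mu(O)>0$. In each $F\cap O$, choose $t_0<\dots<t_m$ with $v_O:=\sum_j\sqrt{t_j-t_{j-1}}\ge n$. With $\kappa=\sqrt{2/\pi}$, define
\[
w^O=\frac{\mu(O)}{\kappa v_O}\sum_{j=1}^m\sgn(\Delta_jB)\one_{(t_{j-1},t_j]},\qquad w_n=\sum_Ow^O .
\]
The signs are $\mathcal H_0$-measurable, and $|w_n|\le\mu(F)/(\kappa n)$. Applying Lemma \ref{basic}(v) to each $H\one_{(t_{j-1},t_j]}$ gives
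\begin{equation}\label{cell}
\sup_{\eps\ge0}\|I_\eps(w^OH)\|_2\le2\kappa^{-1}\|H\|_2\,\mu(O).
\end{equation}

Let $\omega_n=\sup_{|s-t|\le T/n}\|H_t-H_s\|_{L^2}$, which tends to $0$. Replacing $\int_{t_{j-1}}^{t_j}H\,dB$ by $H_o\Delta_jB$ causes an $L^2$ error of at most $\omega_n\sqrt{t_j-t_{j-1}}$. The sum $\sum_j|\Delta_jB|$ is independent of $H_o$, with mean $\kappa v_O$ and variance at most $T$. Hence
\begin{equation}\label{cellgain}
\big\|I(w^OH)_T-\mu(O)H_o\big\|_{L^2}\le\frac{\mu(O)}\kappa\Big(\omega_n+\frac{\sqrt T\|H\|_2}{n}\Big).
\end{equation}
At any time, at most one cell is partly traversed. By \eqref{cell}, the $L^2$ norm of $\max_OI(w^OH)^*$ is at most a constant times $(\sum_O\mu(O)^2)^{1/2}$, which tends to $0$ because $\mu$ is atomless. The Riemann sums $\sum_{O\subset[0,t]}\mu(O)H_o$ converge to $\int_0^tH\,d\mu$ in $\|\cdot\|_2$, by dominated convergence. Summing \eqref{cell} and \eqref{cellgain} over $O$, we conclude that
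\[
\|w_nH\|_4\to0,\qquad\Big\|I(w_nH)-\int_0^\cdot H\,d\mu\Big\|_2\to0,\qquad\sup_{n,\eps}\|I_\eps(w_nH)\|_2<\infty .
\]

It remains to move $w_nH$ into $\cV$. Replace each $\one_{(t_{j-1},t_j]}$ by $g_{j-1}-g_j$, where $g_j$ is the distribution function of an atomless probability measure on $F\cap(t_j-r,t_j+r)$. For small $r$ these intervals are disjoint and lie in $O$, so the bound on $|w_n|$ is preserved. As $r\downarrow0$, $g_{j-1}-g_j\to\one_{(t_{j-1},t_j]}$ in $L^2(0,T)$. By Lemma \ref{basic}(v), for small $r$ the replacement changes $I_\eps(w_nH)$ by at most $1/n$ in $\cS^2$, uniformly in $\eps\ge0$. Thus $\int_0^\cdot H\,d\mu$ is free.

Proposition \ref{iteration}, with $K^0=gH$, now shows that each $g\cE$ with $g\in\mathcal M$ is an $\cS^4$-limit of solutions of \eqref{hom}. These solutions vanish on $[0,\min\Theta]$, because all elements of $\cV$ do. The processes $g\cE$ span an infinite-dimensional space, and hence so do the solutions.
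\end{proof}

\section{Examples}\label{examples}

\noindent\textbf{The three conditions are different.} Let $T=1$. For $0<r<1/2$, let $\Theta_r$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $r$. Its gaps satisfy
\[
\sum_J\sqrt{|J|}=\sqrt{1-2r}\,\sum_{k\ge0}(2\sqrt r)^k .
\]
For $r\ge1/4$, $v$ is infinite on every nonempty relatively open subset of $\Theta_r$. By Baire's theorem, no such subset is $\sigma$-finite. Proposition \ref{semi} and Theorems \ref{main} and \ref{dates} give the following table.

\begin{center}
\begin{tabular}{l|c|c|c}
Known dates $\Theta$ & $B$ is a & Uniqueness for all & Uniqueness\\
 & semimartingale & systems under (A1) & for \eqref{lqstate}\\ \hline
$\Theta_r$, $r<1/4$ & yes & yes & yes\\
$\{1-1/n:n\ge1\}\cup\{1\}$ & no & yes & yes\\
$\{1/n:n\ge1\}\cup\{0\}$ & no & no & yes\\
$\Theta_r$, $r\ge1/4$ & no & no & no
\end{tabular}
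\end{center}

\noindent\textbf{The performance is not determined by the control.} In the last row, the set $F$ in the proof of Theorem \ref{dates}(ii) is all of $\Theta_r$. For any $s>0$ we can thus take $g\in\mathcal M$ with $g=1$ on $[s,1]$. With $u=0$, equation \eqref{lqstate} has solutions arbitrarily close in $\cS^4$ to $x_0(1-g)\cE$, which vanishes after time $s$. The quadratic cost of \cite{YS} therefore has infimum $0$ over the solutions for the zero control. For the solution $x_0\cE$ it is positive, provided that $x_0\ne0$ and the terminal weight is positive.

\medskip
\noindent\textbf{A Donsker delta function is not enough.} Let $a=T/2$. Let $Z$ be a bounded random variable that generates $\sigma(B_s-B_a:a\le s\le T)$, and put $Y=B_a+Z$. For $t\ge a$, the enlargement by $Y$ coincides with the filtration in (A3) for $\Theta=[a,T]$. The solutions in Theorem \ref{dates}(ii) vanish on $[0,a]$, so they are adapted to the enlargement by $Y$. Hence $d^-X=X\,d^-B$, $X_0=x_0$, has infinitely many solutions in this filtration.

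To see that $Y$ has a Donsker delta function, let $p_a$ be the $N(0,a)$ density. For a complex test function $f$, put
\[
U_y(f)=\E\Big[p_a\Big(y-Z-\int_0^af\,dt\Big)\exp\Big(\int_a^Tf\,dB-\frac12\int_a^Tf^2dt\Big)\Big].
\]
This is entire in $f$ and continuous in $y$, and $|U_y(f)|\le p_a(0)\exp(\frac12\|f\|_{L^2}^2)$. By the characterization and convergence theorems for the $S$-transform \cite[Chapter 8]{Kuo}, $U_y$ is the $S$-transform of a Hida distribution $\delta_Y(y)$ that is continuous in $y$. For real $f$, the map $y\mapsto U_y(f)$ is the density of $Y$ under the Cameron--Martin shift by $f$. Comparing $S$-transforms gives $\int\phi(y)\delta_Y(y)dy=\phi(Y)$ whenever the integral converges.

This example satisfies assumptions (H1) and (H3) of \cite{YS}. The proof in the Appendix of that paper uses $d[X,B]=\sigma\,dt$ and $d[X,X]=\sigma^2dt$, and substitutes $b\,dt+\sigma\,d^-B$ for $d^-X$ inside another forward integral. The example shows that these rules do not all follow from the equation, so they must be read as conditions on the solution.

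\section{Concluding remarks}

Problem (U) is solved for every enlargement: uniqueness for all Lipschitz controlled systems is equivalent to the absence of singular times. For a single equation the condition can be weaker. We have determined it for the LQ system when the insider knows $B$ on a deterministic closed set of dates. In every example of non-uniqueness constructed here, the regularized integrals converge in $\cS^2$, so requiring mean-square convergence of the forward integral does not restore uniqueness.

We have not characterized uniqueness for the single equation \eqref{hom} in an arbitrary filtration. Theorem \ref{dates} suggests a decomposition of $[0,T]$ into countably many random closed sets, but our proof uses both that the dates are deterministic and that the increments between them are Gaussian.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

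We prove Proposition \ref{iteration} in two steps.

\medskip
\noindent(i) We claim that for $G\in\cR(\cV)$ and $\eta>0$ there is $W\in\cV$ with
\begin{equation}\label{step}
\|W\|_4\le\eta,\qquad\|I(W)-G\|_2\le\eta,\qquad\sup_{\eps>0}\|I_\eps(W)\|_2\le\|G\|_2+\eta .
\end{equation}
By approximation we may assume that $G$ is free. Let $(W_n)$ be a sequence as in the definition, and let $\Lambda=\sup_{n,\eps}\|I_\eps(W_n)\|_2$. Fix a positive integer $N\ge2\Lambda/\eta$. We choose members $W^1,\dots,W^N$ of this sequence and numbers $1=\eps_0>\eps_1>\dots>\eps_N>0$ recursively. Given $\eps_{i-1}$, Lemma \ref{basic}(ii) allows us to choose $W^i$ with
\[
\|W^i\|_4\le\eta,\qquad\|I(W^i)-G\|_2<\frac\eta2,\qquad\|I_\eps(W^i)\|_2\le\frac\eta2\quad\text{for }\eps\ge\eps_{i-1}.
\]
Since $W^i\in\cD$, we can then choose $\eps_i<\eps_{i-1}$ with $\|I_\eps(W^i)-G\|_2\le\eta/2$ for $\eps\le\eps_i$.

Put $W=N^{-1}\sum_iW^i$. The first two bounds in \eqref{step} are clear. For each $\eps$, at most one index $i$ satisfies $\eps_i<\eps<\eps_{i-1}$. For all other indices, $\|I_\eps(W^i)\|_2\le\|G\|_2+\eta/2$. Thus $\|I_\eps(W)\|_2\le\|G\|_2+\eta/2+\Lambda/N$, which proves the claim.

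\medskip
\noindent(ii) Let $\eta_n=2^{-n-1}\eta$ for $n\ge0$. Given $K^n\in K^0+\cV$, put $G_n=\Psi(K^n)-I(K^n)\in\cR(\cV)$. If $K^{n+1}=K^n+W_n$, then
\[
G_{n+1}=\big[\Psi(K^n+W_n)-\Psi(K^n)\big]+\big[G_n-I(W_n)\big].
\]
By \eqref{step} and the continuity of $\Psi$ at $K^n$, we can choose $W_n\in\cV$ so that
\[
\|W_n\|_4\le\eta_n,\qquad\|G_{n+1}\|_2\le\eta_n,\qquad\sup_\eps\|I_\eps(W_n)\|_2\le\|G_n\|_2+\eta_n .
\]
These bounds are summable. By Lemma \ref{basic}(vi), $K=K^0+\sum_nW_n$ belongs to $\cD$, and $\|K-K^0\|_4\le\eta$. Finally,
\[
I(K)=\lim_nI(K^n)=\lim_n\big(\Psi(K^n)-G_n\big)=\Psi(K),
\]
which proves the proposition. \qed

\end{document}
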